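# Weighted inclusion–exclusion identities and inequalities of bounded depth for Vapnik–Chervonenkis classes, and a limit to abstract tubes

Claude

*Autonomous unpublished manuscript*

For half-spaces or balls in general position in a fixed dimension, abstract tubes give inclusion–exclusion identities whose depth does not grow with the number of sets, and whose truncations are alternately upper and lower bounds. We show that, once the terms may carry bounded nonnegative real weights, such identities exist for every finite collection of sets of bounded independence number. The depth and the bound on the weights depend only on that number. This property characterizes Vapnik–Chervonenkis classes. Every Boolean combination of the sets likewise has an identity of bounded depth with bounded real coefficients.

These conclusions cannot be reached through abstract tubes. We construct collections of independence number at most 4 for which every abstract tube has depth as large as we please.

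## 1. Background

Naiman and Wynn (1992, 1997) found that for balls or half-spaces in general position, most of the classical inclusion–exclusion identity can be discarded. The depth of what remains, meaning the largest number of sets intersected in one term, is bounded in terms of the dimension. The coefficients are ±1, and the truncations give inequalities and importance sampling schemes. Their tool is the *abstract tube*, a simplicial complex with a contractibility property. Further tubes and identities appear in Edelsbrunner and Ramos (1997), Dohmen (2003) and Attali and Edelsbrunner (2007). Some structure is needed, since for n arbitrary events even an approximation requires depth of order √n [Linial and Nisan (1990)].

Naiman and Wynn (1993, 1996) also connected depth with the *independence number* d, the largest number of the sets that form a complete Venn diagram. Elimination always produces an identity of depth at most d. However, it supplies no inequalities, and no bound on the coefficients that is independent of n. The closest general result that does control the coefficients is due to Goaoc, Matoušek, Paták, Safernová and Tancer (2015). Their theorem gives an abstract tube of depth O(d log² n). This leaves the question of whether the whole phenomenon seen for balls and half-spaces is a consequence of bounded independence number.

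Section 2 states our answer. For every collection of independence number at most d there is an identity

$$I_{\bigcup_{i=1}^n A_i}=\sum_{1\le \#J\le D}(-1)^{\#J-1}\,w_J\,I_{\bigcap_{i\in J}A_i},\qquad 0\le w_J\le K, \tag{1}$$

whose truncations are alternately upper and lower bounds. Here D and K depend on d alone. The weights are real numbers and the constants are large, so this is a structural result and not a numerical recipe.

In Section 3 we obtain identities with bounded coefficients for arbitrary bounded functions of the indicators. Section 4 adds the inequalities, with one calculation deferred to the Appendix.

In Section 5 we show that the depth of abstract tubes is not bounded in terms of d, even for d = 4. The closest precedent is Chase, Chornomaz, Hanneke, Moran and Yehudayoff (2024), who proved by a topological argument that embedding a family in an extremal class can increase its Vapnik–Chervonenkis (VC) dimension exponentially. Related comparisons between topological invariants and VC dimension are discussed by Chornomaz, Moran and Waknine (2025) and Blondal, Hatami, Hatami, Lalov and Tretiak (2026).

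## 2. Bonferroni systems

### 2.1. Terminology

Let $A_1,\dots,A_n$ be subsets of a set $X$, and write $A_J=\bigcap_{i\in J}A_i$. The *pattern* of a point is $T(x)=\{i:x\in A_i\}$. Let $\mathscr V=\{T(x):x\in X\}$, and let $\mathscr V_s$ consist of the patterns with at most $s$ elements.

The *trace* of $T$ on $N$ is $T\cap N$. A family *shatters* $N$ if every subset of $N$ is the trace of a member. Its *VC dimension* is the largest size of a shattered set. The independence number of $A_1,\dots,A_n$ is the VC dimension of $\mathscr V$. Except in Section 5, we assume that it is at most $d$, where $d\ge1$.

Put $\xi_i(T)=1$ if $i\in T$ and $\xi_i(T)=0$ otherwise, and put $\xi_J=\prod_{i\in J}\xi_i$. Thus $\xi_J(T(x))=I_{A_J}(x)$. A *literal* is $\xi_i$ or $1-\xi_i$. Polynomials are multilinear, and $\|g\|$ is the sum of the absolute values of the coefficients of $g$.

We use three standard facts about a finite family $\mathscr W$ of VC dimension at most $d$.

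**(V1)** It has at most $(\#N+1)^d$ traces on a set $N$ [Sauer (1972)].

**(V2)** There is an integer $h=h(d)$ such that every nonempty finite set $W$ has a subset of size at most $h$ meeting each member of $\mathscr W$ that contains at least a quarter of $W$ [Haussler and Welzl (1987)].

**(V3)** There is $g=g(d)$ with the following property. Let $\pi$ be a probability measure on $\mathscr W$, and let $j\ge1$. Consider subfamilies of $\mathscr W$ that are empty or defined by one literal. At most $2^{gj}$ of them can have pairwise distances $\pi(E\triangle E')>2^{-j}$. This is the entropy bound of Dudley (1978) applied to the dual family, whose VC dimension is less than $2^{d+1}$ [Assouad (1983)].

**Definition 1.** Weights $w_J\ge0$, indexed by the nonempty $J\subseteq\{1,\dots,n\}$, form a *Bonferroni system* if

$$(-1)^{j-1}I_{\bigcup A_i}\le(-1)^{j-1}\sum_{1\le\#J\le j}(-1)^{\#J-1}w_JI_{A_J},\qquad j=1,2,\dots. \tag{2}$$

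The *depth* of the system is the largest $\#J$ with $w_J>0$.

Beyond the depth, (2) holds in both directions, so it includes the identity (1). Set $w_\varnothing=1$ and

$$S_j(T)=\sum_{J\subseteq T,\ \#J=j}w_J,\qquad R_j(T)=S_j(T)-S_{j-1}(T)+\dots+(-1)^jS_0(T).$$

Then $R_j=S_j-R_{j-1}$, and (2) says that $R_j(T)\ge0$ for every nonempty $T\in\mathscr V$.

**Definition 2** [Naiman and Wynn (1997)]. A simplicial complex $\mathscr S$ with vertices among $1,\dots,n$ gives an *abstract tube* if $\mathscr S(x)=\{J\in\mathscr S:J\subseteq T(x)\}$ is contractible for every $x\in\bigcup A_i$. Its depth is the largest size of a face.

**Example 1.** By Theorem 4 of Naiman and Wynn (1997), an abstract tube gives a Bonferroni system, with weight 1 on its faces and 0 elsewhere.

### 2.2. Main results

**Theorem 1.** *For all positive integers $d$ and $q$ there are constants $D$ and $K$ with the following property. Every finite collection of sets of independence number at most $d$ has a Bonferroni system of depth at most $D$, with all weights at most $K$, and with $w_J=1$ for $\#J\le q$.*

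Thus the first $q$ inequalities are the classical ones. Since $R_j\le S_{j+1}$, the error of every truncation is at most $K$ times the first omitted sum of the classical identity.

**Corollary 1.** *The finite subcollections of a class of sets have Bonferroni systems of uniformly bounded depth, with uniformly bounded weights, if and only if the class is a VC class.*

**Proof.** A class is a VC class exactly when its independence number is finite [Assouad (1983)], so Theorem 1 gives one direction. For $k$ sets realizing all $2^k$ patterns, the functions $I_{A_J}$ are linearly independent. The classical identity, of depth $k$, is then the only one. □

**Example 2.** Sets in a fixed Euclidean space that are described by a bounded number of polynomial inequalities of bounded degree form a VC class [Warren (1968)]. Theorem 1 therefore applies to simplices, to polyhedra with a bounded number of facets, and to unions of a bounded number of ellipsoids. Neither convexity nor general position is required.

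**Theorem 2.** *There are constants $D$ and $K$, depending only on $d$, such that if the independence number is at most $d$, then every $f:\mathscr V\to[-1,1]$ has an expansion*

$$f(T(x))=\sum_{\#J\le D}a_JI_{A_J}(x),\qquad |a_J|\le K,$$

*where $A_\varnothing=X$.*

Choosing $f$ to be the sign of the difference of two pattern probabilities gives a stability bound whose constant is free of $n$.

**Corollary 2.** *Under the same hypothesis, if the $A_i$ are measurable and $P,P'$ are probability measures on $X$, then*

$$\sum_{T\in\mathscr V}\big|P[T(x)=T]-P'[T(x)=T]\big|\le K\sum_{1\le\#J\le D}|P(A_J)-P'(A_J)|.$$

**Theorem 3.** *For every $k$ there is a finite collection of sets of independence number at most 4 for which every abstract tube has depth greater than $k$.*

## 3. Identities with bounded coefficients

We first bound the coefficients by a power of the number of patterns. We then replace the number of patterns by their size. Finally, we spread each large coefficient over many equivalent terms. The letter $c$ denotes positive integers depending only on $d$.

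### 3.1. A polynomial bound

**Lemma 1.** *Let $\mathscr W$ be a family of $M$ subsets of a finite set $N$, of VC dimension at most $d$. Every $f:\mathscr W\to[-1,1]$ agrees on $\mathscr W$ with a polynomial in the $\xi_i$, $i\in N$, of degree at most $d$ and norm at most $3M^c$.*

The proof isolates one heavy member with logarithmically many literals, in the spirit of the partial identification method of Wigderson and Yehudayoff (2016). Dudley's chaining is used to choose the literals.

**Proof.** For a signed measure $\nu$ on $\mathscr W$, let $\nu(\xi_J)$ be the integral of $\xi_J$. By the separation theorem it suffices to prove

$$\|\nu\|_1\le3M^c\max_{\#J\le d}|\nu(\xi_J)|. \tag{3}$$

Every $(d+1)$-set has a missing trace, and the corresponding product of literals vanishes on $\mathscr W$. This expresses the monomial of that set as a signed sum of fewer than $2^{d+1}$ monomials of lower degree. By repeated substitution, a product of $\ell$ literals agrees on $\mathscr W$ with a polynomial of degree at most $d$ and norm at most $2^{(d+2)\ell}$.

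Let $\pi$ be uniform on $\mathscr W$, let $\mu$ be a probability measure giving each member mass less than $2/3$, and put $a=2(g+3)$. We claim that some nonempty subfamily $F$, defined by at most two literals, satisfies

$$\pi(F)\le\tfrac12,\qquad \mu(F)\ge\pi(F)^a. \tag{4}$$

For each $i$, let $E_i$ be a subfamily defined by $\xi_i$ or by $1-\xi_i$ with $\mu(E_i)\le1/2$. At most one member lies in no $E_i$, so $\mu(\bigcup E_i)\ge1/3$. Let $\mathscr E$ consist of the $E_i$ and $\varnothing$. Put $\mathscr E_0=\{\varnothing\}$. For $j\ge1$, let $\mathscr E_j\subseteq\mathscr E$ be maximal with pairwise $\pi$-distances greater than $2^{-j}$. Assign to each $E\in\mathscr E_j$ some $E'\in\mathscr E_{j-1}$ within distance $2^{-(j-1)}$.

Since $\mathscr E_j=\mathscr E$ for large $j$, the sets $E\setminus E'$ cover $\bigcup E_i$. By (V3), there are $j\ge1$ and $E\in\mathscr E_j$ with

$$\mu(E\setminus E')\ge\tfrac13\,2^{-j}2^{-gj}\ge2^{-(g+3)j}.$$

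If $j\ge2$, then $\pi(E\setminus E')\le2^{-j/2}$, and $F=E\setminus E'$ satisfies (4). If $j=1$, then $E'=\varnothing$, and both $E$ and its complement have $\mu$-mass at least $2^{-(g+3)}$. The one with smaller $\pi$-mass satisfies (4).

Now start with $\mu=|\nu|/\|\nu\|_1$. Pass to $F$, condition $\mu$ on it, and repeat until one member carries at least two thirds of the remaining mass. There are at most $\log_2M$ steps. The last subfamily $F$ is defined by at most $2\log_2M$ literals, and multiplying the inequalities (4) shows that its original $\mu$-mass is at least $M^{-a}$. Hence

$$\tfrac13M^{-a}\|\nu\|_1\le|\nu(F)|\le M^{2(d+2)}\max_{\#J\le d}|\nu(\xi_J)|,$$

which is (3). □

### 3.2. Localization

**Lemma 2.** *There is $\kappa=\kappa(d)$ with the following property. For each $s\ge1$, the $d$-subsets $\rho$ of $\{1,\dots,n\}$ can be linearly ordered, and given sets $U(\rho)\supseteq\rho$ of size at most $\kappa s$, so that $J\subseteq U(\rho)$ whenever $J\subseteq T\in\mathscr V_s$ and $\rho$ is the first $d$-subset of $J$.*

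**Proof.** Put $\Delta=(d+1)2^{d+1}s$. Let $\mathscr H$ be a nonempty family of $(d+1)$-sets, each contained in a member of $\mathscr V_s$. We claim that some $d$-set lies in at least one, but fewer than $\Delta$, members of $\mathscr H$.

Suppose not. Let $\Omega$ be the set of all orderings $\omega=(\omega_0,\dots,\omega_d)$ of members of $\mathscr H$. For each $\omega$ fix $T_\omega\in\mathscr V_s$ containing its entries. Choose $\omega$ uniformly from $\Omega$. Resampling one entry conditionally on the others is a reversible Markov step, and the new entry is uniform over at least $\Delta$ values.

For each $I\subseteq\{0,\dots,d\}$, obtain $\omega^I$ from $\omega$ by resampling the entries in $I$ in increasing order. By reversibility, the conditional law of $\omega$ given $\omega^I$ is obtained by resampling those entries in decreasing order. Thus $P[\omega_i\in T_{\omega^I}]\le s/\Delta$ for $i\in I$. These bounds sum to $1/2$ over all pairs $(I,i)$. So with positive probability, $T_{\omega^I}$ contains exactly the entries $\omega_i$ with $i\notin I$, simultaneously for all $I$. Then $\mathscr V$ shatters a $(d+1)$-set, a contradiction.

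Begin with $\mathscr H$ equal to the family of all $(d+1)$-subsets of members of $\mathscr V_s$. List a set $\rho$ supplied by the claim, let $U(\rho)$ be the union of the members of $\mathscr H$ containing it, and delete those members. Repeat until $\mathscr H$ is empty. Then list the remaining $d$-sets, with $U(\rho)=\rho$.

If $\rho$ is the first $d$-subset of $J\subseteq T\in\mathscr V_s$ and $i\in J\setminus\rho$, then $\rho\cup\{i\}$ was deleted when $\rho$ was listed. Hence $i\in U(\rho)$. Also $\#U(\rho)\le d+\Delta$. □

**Lemma 3.** *Let $s\ge2$, and let $f$ be a real function on $\mathscr V_s$ that vanishes on the empty pattern, if there is one. Then $f=\sum_\alpha g_\alpha$ on $\mathscr V_s$, where each $g_\alpha$ is a polynomial of degree at most $2d$. Each comes with a set $\rho_\alpha$ of size at most $d$, called its root, and a subset $W_\alpha$ of a member of $\mathscr V_s$, and the following hold.*

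*(i) Every monomial of $g_\alpha$ contains $\rho_\alpha$, and no set is the root of more than $s^c$ terms.*

*(ii) $g_\alpha(T)=0$ for every $T\in\mathscr V$, of any size, that does not contain $W_\alpha$.*

*(iii) $\|g_\alpha\|\le s^c\max\{|f(B)|:B\in\mathscr V_s,\ B\subseteq W_\alpha\}$, an empty maximum being 0.*

**Proof.** Extend $f$ by zero to all other sets. With the notation of Lemma 2, let $U(C)$ be the union of $C$ and the sets $U(\rho)$ for its $d$-subsets $\rho$. For any subset $T$ of a member of $\mathscr V_s$, define

$$\mathscr L(T)=\{C\subseteq T:U(C)\cap T=C\}.$$

This family contains $\varnothing$ and $T$, and is closed under intersection. If $C\in\mathscr L(T)$ and $B\subseteq C$, then $U(B)\cap T=U(B)\cap C$. So $\mathscr L(C)$ consists of the members of $\mathscr L(T)$ that lie in $C$.

No member of $\mathscr L(T)$ cuts the first $d$-subset out of a $(d+1)$-subset of $T$. Therefore $\mathscr L(T)$ has VC dimension at most $d$, and has at most $(s+1)^d$ members.

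Define $a(C)$ recursively by

$$f(C)=\sum_{B\in\mathscr L(C)}a(B). \tag{5}$$

To bound $a(C)$, use Lemma 1 to write $f=\sum_{J\subseteq C}p_J\xi_J$ on $\mathscr L(C)$. Group the $p_J$ according to the least member of $\mathscr L(C)$ containing $J$. The group sums satisfy (5) throughout $\mathscr L(C)$, so they equal the $a(B)$. Consequently $|a(C)|\le s^c\max_{B\subseteq C}|f(B)|$.

Let the root of $C$ be its first $d$-subset, or $C$ itself if $\#C<d$. Put $N(\rho)=U(U(\rho))$, a set of size at most $s^c$. If $C\subseteq T\in\mathscr V_s$ has root $\rho$, then $U(C)\subseteq N(\rho)$. So whether $C$ belongs to $\mathscr L(T)$ depends only on $T\cap N(\rho)$. Thus (5) gives, for $T\in\mathscr V_s$,

$$f(T)=\sum_\rho\sum_W G_\rho(W)\,I[T\cap N(\rho)=W].$$

Here $W$ runs over the traces of $\mathscr V_s$ on $N(\rho)$ that contain $\rho$, and $G_\rho(W)$ is the sum of $a(C)$ over those $C\in\mathscr L(W)$ with root $\rho$.

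Apply Lemma 1 to the traces of the whole of $\mathscr V$ on $N(\rho)$. It expresses each indicator above, on all of $\mathscr V$, as a polynomial of degree at most $d$ and norm at most $s^c$. Multiply this polynomial by $G_\rho(W)\xi_\rho$ to obtain $g_\alpha$, where $\alpha=(\rho,W)$. After enlarging $c$, properties (i)–(iii) follow from (V1) and the bound on $a(C)$. □

From now on $c$ is the constant of Lemma 3.

### 3.3. Spreading the coefficients

**Lemma 4.** *Let $W$ be a nonempty subset of a pattern. There is $Y\subseteq W$ with $\#Y\le h$ such that every pattern containing $Y$ contains more than three quarters of $W$. There are also at least $\#W/(2h)$ disjoint blocks in $W$, each of size at most $h$, such that every pattern containing $Y$ meets every block.*

**Proof.** Apply (V2) to the complements of the patterns to obtain $Y$. Suppose that the blocks chosen so far cover less than half of $W$. A pattern containing $Y$ then contains at least half of the uncovered part, and (V2) applied to that part supplies another block. □

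**Lemma 5.** *For an integer $m\ge1$, put*

$$e=2m+6d+4c+4,\qquad r=e+4c+2d+h+1,\qquad t_0=4h(r+1).$$

*Suppose that $f:\mathscr V\to\mathbb R$ vanishes on $\mathscr V_{t_0}$ and satisfies $|f(T)|\le(\#T)^m$. Then on $\mathscr V$,*

$$f=\sum_{P,Q}\gamma_{P,Q}\,(-1)^{\#P}\,\xi_P\prod_{i\in Q}(1-\xi_i),\qquad\gamma_{P,Q}\ge0, \tag{6}$$

*where $P$ and $Q$ are disjoint, $\#P\in\{r,r+1\}$ and $\#Q\le h(r+1)$. For every $P$, the sum $\sum_Q\gamma_{P,Q}$ is bounded in terms of $d$ and $m$.*

**Proof.** Let $s_0=t_0$, $s_{l+1}=s_l^2$ and $f_0=f$. Given $f_l$ vanishing on $\mathscr V_{s_l}$, apply Lemma 3 to it with $s=s_l^2$, and subtract the resulting polynomial to obtain $f_{l+1}$. The process ends once $s_l\ge n$.

Let $F_l$ be the maximum of $|f_l|$ on $\mathscr V_{s_l^2}$. The terms of stage $l$ with a given root have total norm at most $s_l^{4c}F_l$. A term vanishes at $T$ unless its root lies in $T$, so

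$$F_l\le s_l^{2m}+(s_l^2+1)^d\sum_{i<l}s_i^{4c}F_i.$$

It follows by induction that $F_l\le s_l^e$. Indeed, the right side is then at most $s_l^{2m}+2s_l^{3d+2c+e/2}\le s_l^e$.

Consider a nonzero term $g_\alpha$ of stage $l$. By (iii), $\#W_\alpha>s_l$. Choose $Y$ and blocks in $W_\alpha$ by Lemma 4. By (ii), replacing $g_\alpha$ by $\xi_Yg_\alpha$ does not change it on $\mathscr V$. Each monomial $\xi_J$ now has $J\supseteq Y\cup\rho_\alpha$ and $\#J\le2d+h$. At least $s_l/(4h)\ge r+1$ blocks are disjoint from $J$.

For a block $B$, the polynomial

$$\sum_{i\in B}\xi_i\prod_{i'\in B,\ i'<i}(1-\xi_{i'}) \tag{7}$$

equals 1 on every pattern containing $Y$. Choose $p\in\{r,r+1\}$ so that $(-1)^p$ is the sign of the coefficient of $\xi_J$. Multiply $\xi_J$ by the polynomials (7) for $p-\#J$ distinct blocks disjoint from $J$, and average over all choices of these blocks. The function on $\mathscr V$ is unchanged, and it now has the form (6), with $\#P=p$.

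For fixed $\alpha$ and $J$, the set $P$ determines both $Q$ and the choice of blocks. The number of choices is at least $(s_l/t_0)^{r-2d-h}$. Since $P$ contains at most $2^{r+1}$ roots, stage $l$ contributes to $\sum_Q\gamma_{P,Q}$ at most

$$2^{r+1}s_l^{4c+e}(t_0/s_l)^{r-2d-h}=2^{r+1}t_0^{\,r-2d-h}/s_l.$$

These bounds are summable over $l$. □

Expanding (6) gives

$$f=\sum_J(-1)^{\#J}v_J\xi_J,\qquad v_J=\sum_{P\subseteq J\subseteq P\cup Q}\gamma_{P,Q}. \tag{8}$$

The $v_J$ are nonnegative and bounded in terms of $d$ and $m$. They vanish unless $r\le\#J\le(h+1)(r+1)$.

**Proof of Theorem 2.** If the empty pattern occurs, first subtract the constant $f(\varnothing)$. Take $m=d$ in Lemma 5, and apply Lemma 3 with $s=t_0$. By (i) and (iii), the resulting polynomial has bounded coefficients, and its value at $T$ is $O((\#T+1)^d)$. The remainder vanishes on $\mathscr V_{t_0}$. After division by a constant depending on $d$, it satisfies the hypotheses of Lemma 5, and (8) completes the expansion. □

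## 4. Truncation inequalities

### 4.1. Construction of the weights

Lemma 5 cannot correct patterns that are too small to hold many blocks. The next lemma handles those patterns at a depth well below $t_0$. Its proof is in the Appendix.

**Lemma 6.** *Fix $d$ and $\lambda$. For every even $b$ that is sufficiently large in terms of $d$ and $\lambda$, there are weights $w_J\in[0,2]$ for $\#J\le2b$, equal to 1 for $\#J<b$, such that for every nonempty $T\in\mathscr V$,*

$$R_j(T)\ge0\ \text{ for } j\le2b,\qquad R_{2b}(T)=0\ \text{ if }\#T\le\lambda b.$$

**Proof of Theorem 1.** Put $m=2b$, and take $r$ and $t_0$ from Lemma 5. There is $\lambda=\lambda(d)$ such that $2t_0\le\lambda b$ for all $b$. Fix an even $b>\max(q,d,h)$ for which Lemma 6 holds, and use its weights at depths up to $m$. Constants below depend only on $d$ and $b$. Throughout, $T$ is a nonempty pattern and $t=\#T$.

*Depths $m<j<r$.* Let $\sigma(J)$ be the least size of a pattern containing $J$. Call $J$ *large* if some pattern contains it and $\sigma(J)>t_0$. For $\#J=j$, set

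$$w_J=\beta_j\,\sigma(J)^{m-j}\ \text{ if $J$ is large},\qquad w_J=0\ \text{ otherwise},$$

with constants $\beta_j$ to be chosen.

By Lemma 2, at most $t^d(\kappa u)^{j-d}$ of the $j$-subsets of $T$ have $\sigma(J)\le u$. Sum over the ranges $u/2<\sigma(J)\le u$, where $u\le2t$ is a power of 2. Since $m>d$, this gives $S_j(T)=O(\beta_jt^m)$.

By (V1), at most $2^{t_0}(t+1)^d$ subsets of $T$ fail to be large. Since $j>d$, a pattern with at least one large $j$-subset therefore has at least $\epsilon_jt^j$ of them, for a constant $\epsilon_j>0$. For such a pattern, $S_j(T)\ge\epsilon_j\beta_jt^m$.

We choose the $\beta_j$ successively to maintain two properties:

(a) $0\le R_j(T)\le K_jt^m$ for a constant $K_j$;

(b) $R_j(T)=0$ unless $T$ has a large $(j+1)$-subset.

For $j=m$, property (a) holds because $R_m\le S_m\le2t^m$. If $R_m(T)\ne0$, then $t>2t_0$. Lemma 4 with $W=T$ then shows that every subset of $T$ containing $Y$ is large, which gives (b).

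Suppose that both properties hold at $j-1$, and take $\beta_j=K_{j-1}/\epsilon_j$. If $T$ has no large $j$-subset, then $R_{j-1}(T)=S_j(T)=R_j(T)=0$. Otherwise $0\le R_j(T)\le S_j(T)=O(t^m)$. In that case $t>t_0>j$, so $T$ also has a large $(j+1)$-subset. This proves (a) and (b) up to $j=r-1$.

*Depths $j\ge r$.* With the weights defined so far, put

$$f(T)=-\sum_{J\subseteq T}(-1)^{\#J}w_J=(-1)^rR_{r-1}(T),\qquad f(\varnothing)=0.$$

By (a) and (b), Lemma 5 applies to a constant multiple of $f$. Write $f$ in the form (8), and set $w_J=v_J$ for $\#J\ge r$. All weights are now bounded, and they vanish beyond depth $(h+1)(r+1)$. Moreover $\sum_{J\subseteq T}(-1)^{\#J}w_J=0$, which is the identity (1).

The values $R_j$ for $j<r$ are unchanged. For $j\ge r$, the identity gives $R_j=S_{j+1}-S_{j+2}+\cdots$. A pair $(P,Q)$ contributes to this sum only if $P\subseteq T$, and then it contributes

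$$\gamma_{P,Q}\sum_{i\ge i_0}(-1)^{i-i_0}\binom ui,\qquad u=\#(Q\cap T),\quad i_0=j+1-\#P\ge0.$$

The alternating sum equals $\binom{u-1}{i_0-1}$ if $u,i_0\ge1$, and is 0 or 1 otherwise. Hence $R_j(T)\ge0$. □

### 4.2. Importance sampling

The sampling scheme in Theorem 6 of Naiman and Wynn (1997) uses only two consecutive inequalities, so it carries over to Bonferroni systems. Let $p=P(\bigcup A_i)$, and let $p_j$ be the integral of the depth $j$ truncation of (1), with $p_0=0$. Fix $j\ge1$ with $Q_j=\int S_j(T(x))\,dP>0$. Draw $x$ from the density $S_j(T(x))/Q_j$ with respect to $P$, and form

$$p_{j-1}+(-1)^{j-1}Q_j\,\frac{R_{j-1}(T(x))}{S_j(T(x))}.$$

Since $0\le R_{j-1}\le S_j$ on nonempty patterns, this estimator is unbiased for $p$ and always lies between $p_{j-1}$ and $p_j$. Its variance is therefore at most $|p-p_{j-1}|\,|p_j-p|$.

## 5. Collections with no shallow abstract tube

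To prove Theorem 3 we cover a $k$-dimensional box by small sets. The size of a set in each coordinate depends very strongly on the preceding coordinates. This prevents different coordinates from cooperating to shatter a set.

### 5.1. The construction

For an integer $u$, let $\eta(u)$ be the fractional part of $u\sqrt2$. For distinct integers,

$$|\eta(u)-\eta(v)|\ge\frac1{4|u-v|}. \tag{9}$$

Indeed, if $a=|u-v|$ and $p$ is the integer nearest to $a\sqrt2$, then $|2a^2-p^2|\ge1$ and $a\sqrt2+p\le4a$.

Let $X=\{0,\dots,k\}\times\prod_{j=1}^k\{0,\dots,L_j\}$, with the $L_j$ specified below. Write its points as $z=(z_0,\dots,z_k)$. Order $X$ lexicographically by $\prec$, comparing coordinate 0 in the usual way and every other coordinate by its value of $\eta$. For $j\ge1$, let $\operatorname{rk}_j(z)$ be the number of prefixes of length $j$ that precede $(z_0,\dots,z_{j-1})$.

Put $\Lambda(0)=1$ and $\Lambda(l)=144\Lambda(l-1)^2$. For $1\le j\le k$, say that a pair $(z,y)$ *passes test $j$* if

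$$|z_j-y_j|\le\Lambda\big(\operatorname{rk}_j(z)+\operatorname{rk}_j(y)\big)\,\big(1+\eta(z_j)+\eta(y_j)\big). \tag{10}$$

The right side, which we call the *tolerance*, has an integer upper bound $M_j$ depending only on $k,L_1,\dots,L_{j-1}$. Take $L_j=10M_j$. Say that $z$ *accepts* $y$ if $(z,y)$ passes all $k$ tests. Our sets are

$$A_y=\{z\in X:z\text{ accepts }y\},\qquad y\in X,\ y_0=0.$$

A zero–one matrix is totally balanced exactly when its rows and columns can be ordered to avoid the configuration in the next lemma [see Lubiw (1987)]. Here the configuration does occur, but only within a single coordinate.

**Lemma 7.** *Let $z\prec z'$ and $y\prec y'$. Suppose that $z$ accepts $y$ and $y'$, that $z'$ accepts $y$, and that $(z',y')$ fails test $j$. Then $j$ is the first coordinate in which $z,z'$ differ, and also the first in which $y,y'$ differ.*

**Proof.** Call these first coordinates $p$ and $q$. If $j<p$, test $j$ is the same for $(z',y')$ as for $(z,y')$. If $j<q$, it is the same as for $(z',y)$. So $j\ge p$ and $j\ge q$. Let $l=\operatorname{rk}_j(z')+\operatorname{rk}_j(y')$.

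If $j>p$ and $j>q$, the other three pairs have tolerance at most $3\Lambda(l-1)$. Then $|z'_j-y'_j|\le9\Lambda(l-1)\le\Lambda(l)$, and the test is passed.

If $j>p$ and $j=q$, the two tests involving $z$ give $0<|y_j-y'_j|\le6\Lambda(l-1)$. Also $\operatorname{rk}_j(y)=\operatorname{rk}_j(y')$ and $\eta(y'_j)>\eta(y_j)$. By (9), the tolerance for $(z',y')$ exceeds that for $(z',y)$ by at least

$$\frac{\Lambda(l)}{24\Lambda(l-1)}=6\Lambda(l-1).$$

So the test is passed again. The case $j=p$, $j>q$ is symmetric, and only $j=p=q$ remains. □

**Lemma 8.** *The collection $\{A_y\}$ has independence number at most 4.*

**Proof.** Suppose that five indices are shattered, and let $y^0$ be the least. For each set $S$ of the other four, choose $z_S$ accepting $y^0$ and, among those four, exactly $S$. Let $q(y)$ be the first coordinate in which $y$ differs from $y^0$. Lemma 7 gives:

(∗) If $z_S\prec z_{S'}$ and $y\in S\setminus S'$, then $z_S$ and $z_{S'}$ first differ in coordinate $q(y)$, and $(z_{S'},y)$ fails test $q(y)$.

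Thus, of any two disjoint pairs of indices, one has $q$ constant on it. It follows that three of the four indices, say $u,v,w$, have a common value $q=j$.

The six nonempty proper subsets of $\{u,v,w\}$ are connected under the relation of being incomparable. By (∗), the six corresponding points agree before coordinate $j$. So do $y^0,u,v,w$. For these points and indices, test $j$ therefore uses a single value $\Lambda$. Give each of them the closed interval centered at its $j$th coordinate $a$, with radius $\Lambda\cdot(1/2+\eta(a))$. Test $j$ says that two of these intervals meet.

The intervals of $u,v,w$ are longer than that of $y^0$. Call an index *right* or *left* according to the position of its center relative to that of $y^0$. The interval of each of our six points meets that of $y^0$. Hence such a point passes test $j$ with a right index exactly when its right endpoint is at least the left endpoint of that index. The symmetric statement holds for left indices. In particular, the tests for indices on the same side are ordered by implication.

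Two indices lie on the same side. By symmetry, let $u,v$ be right indices such that passing with $v$ implies passing with $u$. By (∗), any of the six points that accepts $v$ but not $u$ precedes every one that accepts $u$. So $z_{\{v,w\}}\prec z_{\{u\}}$. By (∗) again, these two points first differ in coordinate $j$, and $z_{\{u\}}$ fails test $j$ with both $v$ and $w$.

If $w$ were left, the interval of $z_{\{v,w\}}$ would extend beyond that of $z_{\{u\}}$ at both ends, although it is the shorter of the two. So all three indices are right. Rename them so that passing with $w$ implies passing with $v$, which implies passing with $u$. The argument of the preceding paragraph now gives both $z_{\{u,w\}}\prec z_{\{v\}}$ and $z_{\{v\}}\prec z_{\{u,w\}}$, a contradiction. □

### 5.2. The depth of a tube

We use Lebesgue's covering theorem [see Hurewicz and Wallman (1941)]. It states that if finitely many open sets cover a $k$-dimensional box, and none meets two opposite facets, then some point lies in $k+1$ of them. The extension of a map over successive skeletons is standard, and is also used by Chase et al. (2024).

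**Proof of Theorem 3.** Every $z$ accepts $(0,z_1,\dots,z_k)$, so all patterns are nonempty. Moreover,

$$z_0<z'_0\ \text{ and }\ |z_j-z'_j|\le1\ \ (1\le j\le k)\quad\Longrightarrow\quad T(z)\subseteq T(z'). \tag{11}$$

This holds because $\operatorname{rk}_j(z)<\operatorname{rk}_j(z')$ for every $j$, and $3\Lambda(l-1)+1\le\Lambda(l)$.

Let $\mathscr S$ give an abstract tube for $\{A_y\}$. Divide the box $\prod_j[0,L_j]$ into unit cubes. For each face $F$ of this subdivision choose a vertex $v(F)$, and put $z(F)=(\dim F,v(F))$. By (11), the contractible complexes $\mathscr S(z(F))$ increase with $F$. Extending over the faces in order of dimension, we obtain a continuous map $\psi$ from the box to the geometric realization $|\mathscr S|$ with

$$\psi(F)\subseteq|\mathscr S(z(F))|\quad\text{for every }F.$$

For each vertex $y$ of $\mathscr S$, let $O_y$ be the preimage of its open star. These open sets cover the box. If $O_y$ meets $F$, then $z(F)$ accepts $y$. So the $j$th coordinate of every point of $O_y$ is within $M_j+1<L_j/2$ of $y_j$, and $O_y$ cannot meet two opposite facets.

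Some point therefore lies in $k+1$ of the sets $O_y$, and the corresponding vertices form a face of $\mathscr S$. Together with Lemma 8, this proves the theorem. □

**Remark 1.** The collections just constructed have Bonferroni systems whose depth and weights are bounded by absolute constants, by Theorem 1. Thus contractibility can force an arbitrarily greater depth than the inequalities themselves require. We do not know whether the weights in Theorem 1 can always be taken from $\{0,1\}$, or whether the classes in Example 2 have abstract tubes of bounded depth.

## Appendix

**Proof of Lemma 6.** Put $m=2b$ and $\theta=b^{-1/2}$. Call a quantity *negligible* if it tends to zero faster than every power of $1/b$, uniformly in $\mathscr V$. We average over random complexes that are usually cones, and then remove the small error by Lemma 3.

*The random complex.* Place each index in a set $Z$ independently with probability $\theta$. Call $J$ a face if $\#(J\setminus Z)\le b$. Let $p_j$ be the probability that a given $j$-set is a face. Then $p_j=1$ for $j\le b$. Comparison of binomial probabilities gives

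$$\theta p_j\le p_{j+1}\le\frac{\theta(j+1)}{j+1-b}\,p_j\qquad(j\ge b). \tag{12}$$

Fix a set $T$ of size $t\ge1$. If $T$ contains some $z\in Z$, the faces inside $T$, including the empty set, are paired by adding or removing $z$. Let $G_j(t)$ be the expected number of faces of size $j$ inside $T\setminus\{z\}$, counted as zero when $T\cap Z=\varnothing$. The choice of $z$ does not affect this number. Conditioning on a fixed element being in $Z$, and using the pairing, we get

$$\theta p_j\binom{t-1}j\le G_j(t)\le p_{j+1}\binom t{j+1}. \tag{13}$$

If $T\cap Z=\varnothing$, the faces inside $T$ are its subsets of size at most $b$. Since $b$ is even, for $j\ge b$ we obtain

$$\sum_{i=0}^j(-1)^{j-i}p_i\binom ti=G_j(t)+(-1)^jE(t),\qquad E(t)=(1-\theta)^t\binom{t-1}b. \tag{14}$$

A face of size $m+1$ has at least $b+1$ elements in $Z$. So for large $b$,

$$G_m(t)\le2^{m+1}\theta^{b+1}2^{\lambda b}\le\theta^{b/2+1}\qquad(t\le\lambda b). \tag{15}$$

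*The correction.* Define $\varphi(\varnothing)=0$ and

$$\varphi(T)=-E(t)-G_m(t)\,I[t\le\lambda b].$$

This vanishes for $t\le b$, and $|\varphi(T)|\le\epsilon\binom tb$ with $\epsilon$ negligible. Apply Lemma 3 to $\varphi$ with $s=b^2$. Every nonzero term has $\#W_\alpha>b$ and $\|g_\alpha\|\le b^{2c}\epsilon\binom{\#W_\alpha}b$.

Multiply $g_\alpha$ by the average of $\xi_B$ over the $b$-subsets $B$ of $W_\alpha$. By (ii), this does not change it on $\mathscr V$. We obtain

$$\varphi=\sum_{b\le\#J\le b+2d}(-1)^{\#J}\delta_J\,\xi_J\qquad\text{on }\mathscr V_{b^2}.$$

A given $J$ contains at most $(b+2d+1)^d$ roots and at most $\binom{b+2d}{2d}$ sets $B$. Therefore

$$|\delta_J|\le(b+2d+1)^d\binom{b+2d}{2d}b^{4c}\epsilon,$$

which is negligible. Set $w_J=p_{\#J}+\delta_J$ for $\#J\le m$, with $\delta_J=0$ outside the displayed range. Within that range $p_{\#J}\ge\theta^{2d}$. So for large $b$, every $w_J$ lies between $p_{\#J}/2$ and $2p_{\#J}$.

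*The inequalities.* For $j<b$ we have $R_j(T)=\binom{t-1}j\ge0$. Let $b\le j\le m$. There are three cases.

*Case 1: $t>b^2$.* By (12), for $i<m$ and large $b$,

$$\frac{S_{i+1}(T)}{S_i(T)}\ge\frac\theta4\cdot\frac{t-i}{i+1}\ge1.$$

The sequence $S_0(T),\dots,S_m(T)$ is nondecreasing, so $R_j(T)\ge0$.

*Case 2: $t\le b^2$ and $j<\min(t,b+2d)$.* By (13) and (14),

$$R_j(T)\ge\theta^{2d+1}\binom{t-1}j-(1-\theta)^b\binom tb-\max_J|\delta_J|\sum_{i=b}^j\binom ti.$$

Each $\binom ti$ here is at most $t^{2d+1}\binom{t-1}j$. The two subtracted terms are thus negligible multiples of $\binom{t-1}j$, and $R_j(T)>0$.

*Case 3: $t\le b^2$ and $j\ge\min(t,b+2d)$.* The whole correction has now entered $R_j(T)$, so (14) gives

$$R_j(T)=G_j(t)-(-1)^jG_m(t)\,I[t\le\lambda b].$$

For large $b$, this case includes $j=m$ and $t\le\lambda b$, where it gives $R_m(T)=0$ as required.

Since $G_m(t)=0$ for $t\le m$, nonnegativity is clear unless $m<t\le\lambda b$. In that range, if $j\le3b/2$, then (12), (13) and (15) give $G_j(t)\ge\theta^{b/2+1}\ge G_m(t)$. If $j>3b/2$, then $R_m(T)=0$ gives

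$$R_j(T)=S_{j+1}(T)-S_{j+2}(T)+\dots\pm S_m(T).$$

For $3b/2<i<m$ the weights are uncorrected, and (12) gives $S_{i+1}(T)\le2\lambda\theta\,S_i(T)\le S_i(T)$. The alternating sum is therefore nonnegative. □
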